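# The Worst-Case Price of Probabilistic Preemption in Mean Age of Information: $1+e$ for an $M/GI/1/1$ Queue, $(\ln m)^{1+o(1)}$ for Networks of $m$ Independently Sampled Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Bufferless queues with probabilistic preemption have a tractable Age of Information (AoI), and tuning the preemption probability can lower it. This paper determines how far such queues can be from the minimum mean AoI over all causal policies, when service times are independent, arbitrarily distributed, and unknown until completion. (i) For one queue with Poisson arrivals, the optimized preemption probability is within a factor $1+e$ of every policy, including those with unlimited buffering and resumption of service. This constant is sharp. (ii) For a network of $m$ links, each a queue fed by its own independent renewal sampler, no constant factor holds, even with one source and one monitor. The worst-case factor lies between constant multiples of $\ln m/(\ln\ln m)^2$ and $\ln m/\ln\ln m$. The lower bound is our main result. It uses only service laws with nondecreasing hazard rate. It applies to every stationary design in which each link schedules its packets independently, using only its own randomness and acknowledgments.

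## 1 Introduction

Consider a source that sends time-stamped packets to a remote monitor, through one server or through a network of servers. The AoI $\Delta(t)$ is $t$ minus the largest time stamp that the monitor holds at time $t$. When a newer packet becomes available to a busy server, the server must choose between the work already done and the fresher information.

Akar, Doğan and Atay [1] leave this choice to a coin. In their bufferless $PH/PH/1/1/P(p)$ queue, an arrival that finds the server busy replaces the packet in service with probability $p$ and is otherwise dropped. They compute the exact AoI distribution and observe that the best $p$ can lie strictly between 0 and 1. The reference [2] analyzes this rule for Poisson arrivals and general service times. Rules that use the elapsed service time or the current AoI are studied in [3], [4], and [4] reports significant gains over the coin. Optimal preemption with at-will sampling is treated by dynamic programming in [5]. These studies evaluate or optimize policies for a given service law. They leave open how large the gain over the coin can be.

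For networks, Bedewy, Sun and Shroff [6] prove that always preempting in favor of the freshest packet is optimal in every topology when service times are exponential. The AoI is then distributed as a shortest-path distance with independent exponential weights [7], [8]. For new-better-than-used service times, [6] gives a near-optimal policy when each node has one incoming link, and identifies merging paths as the obstacle to going further. It is natural to hope that, for general service laws, well-tuned queues of the kind in [1] remain within a constant factor of optimal. We show that this is true for one queue and false for networks.

We consider two systems.

1. **One queue.** Packets arrive as a Poisson process of rate $\lambda$. We write $A(p)$ for the mean AoI of the $M/GI/1/1/P(p)$ queue.
2. **A network.** Each link is a $GI/GI/1/1/P(p)$ queue that samples its upstream node at the epochs of its own independent stationary renewal process. We write $A^{\rm PP}$ for the infimum of the mean AoI at the monitor over all sampling laws and preemption probabilities, chosen link by link.

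In both cases, $A^*$ is the infimum of the mean AoI over all causal policies. The main contributions are as follows.

- For one queue, $\inf_pA(p)\le(1+e)A^*$ for every $\lambda$ and every service law, and $1+e$ cannot be lowered (Theorem 1).
- There are networks with at most $m$ links and one monitor for which $A^{\rm PP}\ge c\,A^*\ln m/(\ln\ln m)^2$ (Theorem 2). The bound holds for all *autonomous* link rules, defined in Section 2.2. Timers, buffers, resumption and link-level acknowledgments therefore cannot remove the loss. It does not cover links that react to upstream deliveries or share a clock.
- In every network with at most $m$ links, $A^{\rm PP}\le C\,A^*\ln m/\ln\ln m$ (Theorem 3). Thus Theorem 2 is tight up to a factor of order $\ln\ln m$.

Here $c$ and $C$ are absolute constants and $m$ is large.

The paper is organized as follows. Section 2 defines the policies and collects three lemmas. Section 3 proves the theorems. Section 4 gives examples, and Section 5 concludes.

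## 2 Preliminaries

### 2.1 Notation and Policies

A network is a finite directed graph with a source and a monitor reachable from it. The source always holds the current time as its stamp, and every other node keeps the largest stamp it has received. Each link $a$ is a server of unit capacity. It creates a packet by copying a stamp held at its tail.

Every packet on link $a$ has its own service requirement $\Theta$, with cdf $F_a$ on $(0,\infty)$. All requirements are independent, including those of packets that carry the same stamp. A packet is delivered when its attained service reaches $\Theta$, and $\Theta$ is not revealed earlier. The single-queue system is one link whose packets are created only by the Poisson arrivals.

A *causal policy* knows all the laws and the past of the whole system, and may randomize. It may store, serve, suspend, resume and drop packets, and divide a link's capacity among them. In a network it also chooses when packets are created, finitely many in any bounded interval. With all stamps initially zero, we set
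$$A^*=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\int_0^TE[\Delta(t)]\,dt .$$

For nonnegative link weights $z=(z_a)$, let $\operatorname{dist}(z)$ be the least weight of a path from the source to the monitor. The letter $e$ always denotes Euler's number.

### 2.2 Shortest-Path Representations

Link rules are *autonomous* if the following conditions hold.

- Each link decides when to create, serve and drop packets using only its own randomness and its own past deliveries.
- The resulting processes are stationary on the real line and independent across links.
- Each packet carries the largest stamp available at the tail when it is created.

The rules may be designed with full knowledge of the network. Both queues of [1], fed by independent stationary samplers, are autonomous. Let $A^{\rm aut}\le A^{\rm PP}$ be the infimum of the stationary mean AoI over autonomous rules.

Let $b_a(t)$ be the latest creation time of a packet delivered on $a$ by time $t$. Then $t-b_a(t)$ is the AoI of link $a$ viewed as an isolated queue. We write $Z_a$ for a random variable with its stationary law, possibly infinite. The monitor's stamp is the maximum of $b_{a_1}\circ\cdots\circ b_{a_j}(t)$ over paths $(a_1,\dots,a_j)$ from the source to the monitor.

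The next lemma is the backward Dijkstra argument of Maranzatto and Michelen [8], which does not require Poisson links.

**Lemma 1.** *Under autonomous rules, $\Delta(t)$ has the law of $\operatorname{dist}(Z)$, where the $Z_a$ are independent.*

*Proof.* Each $b_a$ is nondecreasing and satisfies $b_a(t)\le t$. The maximum over paths can therefore be computed by Dijkstra's algorithm. Give the monitor the label $t$. Repeatedly settle the unsettled node with the largest label $s$, and offer the label $b_a(s)$ to the tail of each of its incoming links $a$.

A link is inspected at most once, at a time $s$ determined by the links inspected earlier. By independence and stationarity, $s-b_a(s)$ has the law of $Z_a$ and is independent of everything seen before. The computation thus has the same law as Dijkstra's algorithm with independent weights $Z_a$. ∎

A second shortest-path distance bounds all causal policies from below. For a service law $F$, put
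$$H(u)=-\ln(1-F(u)),\qquad r(x)=\sup_{0<u\le x}\frac{H(u)}u,\qquad R(x)=x\,r(x).$$
These functions are nondecreasing and right-continuous, with values in $[0,\infty]$. Let $W=\inf\{x>0:R(x)\ge \xi\}$ for a unit exponential $\xi$, so that $\Pr\{W>x\}=e^{-R(x)}$ for $x>0$.

**Lemma 2.** *In every network, $A^*\ge E[\operatorname{dist}(W)]$, where the $W_a$ are independent.*

*Proof.* Fix $t>x>0$ and $\varepsilon\in(0,1)$. Call a stamp, or a packet carrying it, *fresh* if the stamp is at least $t-x$.

Give each packet the auxiliary requirement $\Theta'=U\Theta$, with $U$ independent and uniform on $(1-\varepsilon,1)$. The packet *fires* when its attained service reaches $\Theta'$, which happens before its delivery. The variable $\Theta'$ has a density, and its cumulative hazard satisfies $H'(u)\le H(u/(1-\varepsilon))$. Enlarge the history by revealing each firing, together with that packet's $\Theta$.

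Let $N_a(s)$ indicate that some fresh packet on $a$ has fired by time $s$. Let $C_a(s)$ be the sum of $H_a'(\text{attained service})$ over the fresh packets on $a$, frozen at the first such firing. Then $C_a$ is the continuous compensator of $N_a$, and distinct $N_a$ have no common jumps. As in the usual time-change argument for point processes,
$$\prod_a\bigl(1+z_aN_a(s)\bigr)e^{-z_aC_a(s)}$$
is a bounded martingale for all constants $z_a\ge0$.

Define $\xi_a=C_a(t)+(1-N_a(t))\xi_a'$, where the $\xi_a'$ are additional independent unit exponentials. The martingale identity gives $E[e^{-\sum z_a\xi_a}]=\prod_a(1+z_a)^{-1}$. Hence the $\xi_a$ are independent unit exponentials, and we use them to define the $W_a$.

Suppose that $\Delta(t)\le x$. Starting at the monitor, trace back the links that first brought a fresh stamp to each node. For a link $a$ on this path, let $y_a$ be the time between the first fresh stamp at its tail and the first at its head. Then $\sum y_a\le x$. Before the first firing, the fresh packets on $a$ receive amounts of service $u_i$ with $\sum u_i\le y_a$. Therefore
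$$\xi_a\le\sum_iH_a\bigl(u_i/(1-\varepsilon)\bigr)\le R_a\bigl(y_a/(1-\varepsilon)\bigr),$$
and $\operatorname{dist}(W)\le x/(1-\varepsilon)$.

Letting $\varepsilon\to0$ gives $\Pr\{\Delta(t)\le x\}\le\Pr\{\operatorname{dist}(W)\le x\}$. Thus $E[\Delta(t)]\ge E[\min(\operatorname{dist}(W),t)]$, and the lemma follows. ∎

### 2.3 Expander Graphs

We use the following consequence of [9, Theorem 1.1]. There is an absolute constant $C_0$ such that, for large even $n$ and $d\le n^{2/3}$, some simple $d$-regular graph on $n$ vertices has all its nontrivial adjacency eigenvalues at most $C_0\sqrt d$ in absolute value.

We also need a standard random-walk estimate; see [10].

**Lemma 3.** *Let $(X_1,\dots,X_L)$ be a stationary random walk on a $d$-regular graph whose nontrivial eigenvalues are at most $\eta d$ in absolute value. Let $f_1,\dots,f_L$ map the vertices to $[0,1]$, with means $\mu_i$, and put $\bar\mu=\frac1L\sum_i\mu_i$. Then*
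$$E\prod_if_i(X_i)\le(\bar\mu+\eta)^L.$$

*Proof.* Let $n$ be the number of vertices, $P$ the transition matrix, and $D_i=\operatorname{diag}\{\sqrt{f_i}\}$. The expectation equals
$$n^{-1}\mathbf 1^TD_1(D_1PD_2)\cdots(D_{L-1}PD_L)D_L\mathbf 1 .$$
Since $\|P-n^{-1}\mathbf 1\mathbf 1^T\|\le\eta$,
$$\|D_iPD_{i+1}\|\le\sqrt{\mu_i\mu_{i+1}}+\eta\le\sqrt{(\mu_i+\eta)(\mu_{i+1}+\eta)}.$$
Also $\|D_i\mathbf 1\|=\sqrt{n\mu_i}$. The expectation is therefore at most $\prod_i(\mu_i+\eta)$, and the arithmetic–geometric mean inequality completes the proof. ∎

## 3 The Price of Probabilistic Preemption

### 3.1 One Queue with Poisson Arrivals

Let $\hat F(\theta)=E[e^{-\theta\Theta}]$ and $M=\max_{0\le\theta\le\lambda}\theta\hat F(\theta)$. This one number bounds both the coin and the optimum. The accounting in Step 3 below adapts the restart lower bound of Luby, Sinclair and Zuckerman [11], with an additional charge for each arrival.

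**Theorem 1.** *For Poisson arrivals of any rate $\lambda>0$ and any service law,*
$$\inf_{0\le p\le1}A(p)\le\frac1M\le(1+e)A^*.$$
*For every $\lambda$, the supremum of $\inf_pA(p)/A^*$ over service laws equals $1+e$.*

*Proof.* Let $Y(s)$ be the time from $s$ until the first delivery of a packet that arrives after $s$. Consider the pairs $s<t\le T$ for which no such delivery has occurred by time $t$. Computing their area in two ways gives
$$\int_0^T\Delta(t)\,dt=\int_0^T\min(Y(s),T-s)\,ds.\tag{1}$$

*Step 1: the coin.* Let $\theta=p\lambda>0$, and toss a coin for every arrival. The arrivals whose coin calls for preemption form a Poisson process of rate $\theta$. Hence a packet arriving after $s$ enters service within mean time at most $1/\theta$.

From then on, service restarts at rate $\theta$ until a delivery. Each attempt has mean duration $(1-\hat F(\theta))/\theta$ and succeeds with probability $\hat F(\theta)$. Wald's identity and (1) give
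$$\frac{1-\hat F(\theta)}{\theta\hat F(\theta)}\le A(p)\le\frac1{\theta\hat F(\theta)}.\tag{2}$$
Thus $\inf_pA(p)\le1/M$. Likewise, (1) gives $A(0)\ge E[\Theta]$.

*Step 2: an inequality for the service law.* Put $G(u)=E[\min(\Theta,u)]$. We claim that
$$F(u)\le M\bigl(1/\lambda+e\,G(u)\bigr),\qquad u>0.\tag{3}$$
Assume $F(u)>0$. Since $E[\Theta\mid\Theta\le u]\le G(u)$, Jensen's inequality gives $\hat F(\theta)\ge F(u)e^{-\theta G(u)}$. If $\lambda G(u)\ge1$, take $\theta=1/G(u)$ to obtain $F(u)\le eMG(u)$. Otherwise take $\theta=\lambda$ and use $e^x\le1+ex$ on $[0,1]$.

*Step 3: an arbitrary policy.* Fix $s$ and $y>0$, and let $\sigma=\min(Y(s),y)$. For the $i$-th arrival after $s$, rerun the system with its requirement $\Theta_i$ replaced by infinity. Let $u_i$ be the service this packet receives by the corresponding time $s+\sigma$ in that run. Then $u_i$ is independent of $\Theta_i$.

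By causality, in the actual run the packet receives $\min(\Theta_i,u_i)$ units of service by time $s+\sigma$. It is delivered by then exactly when $\Theta_i\le u_i$. Moreover, $u_i>0$ implies that it arrives before $s+\sigma$. The expected number of arrivals in $(s,s+\sigma]$ is $\lambda E[\sigma]$, and the total service in this interval is at most $\sigma$. Therefore (3) gives
$$\Pr\{Y(s)\le y\}\le\sum_iE[F(u_i)]\le(1+e)M\,E[\sigma].$$
Also $\Pr\{Y(s)>y\}\le E[\sigma]/y$. Adding the two bounds yields $E[\sigma]\ge1/((1+e)M+1/y)$, uniformly in $s$. By (1), $A^*\ge1/((1+e)M)$.

*Step 4: sharpness.* Rescale time so that $\lambda=1$. For large $h$ and small $\varepsilon$, put $\varepsilon'=\varepsilon(1+eh)$ and take
$$\Pr\{\Theta=1/h\}=\varepsilon,\qquad\Pr\{\Theta=h\}=e\varepsilon h,\qquad\Pr\{\Theta=\varepsilon^{-2}\}=1-\varepsilon'.$$
With $y=\varepsilon^{-2}$, we have
$$1-\hat F(\theta)\ge(1-\varepsilon')(1-e^{-\theta y}),\qquad \hat F(\theta)\le\varepsilon(1+ehe^{-\theta h})+e^{-\theta y}.$$
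Insert these in (2), and use $\theta/(1-e^{-\theta y})\le\theta+1/y$ and $\theta/(e^{\theta y}-1)\le1/y$. This gives
$$\frac{1-\varepsilon'}{A(p)}\le\varepsilon\bigl(\theta+e\theta he^{-\theta h}\bigr)+2\varepsilon^2 .$$
The bound also holds for $p=0$. Splitting at $\theta=h^{-1/2}$ shows that the maximum of the parenthesis over $[0,1]$ tends to 1 as $h\to\infty$. Hence $\varepsilon\inf_pA(p)\ge1-o(1)$ as first $\varepsilon\to0$ and then $h\to\infty$.

Now consider a policy that works in frames of length $h+\sqrt h$ and starts each frame empty. It gives the first arrival of the frame up to $h$ units of service. Each later arrival suspends that packet, is tested for time $1/h$, and is then dropped. Arrivals during a test are dropped. After a delivery, the server idles until the frame ends.

Run a frame with deliveries suppressed. Let $N$ be the number of finished tests, and let $I$ indicate that the first packet receives all $h$ units. Both depend only on the arrivals. As $h\to\infty$, we have $E[N]/h\to1$ and $E[I]\to1$. The probability of a delivery in an actual frame is at least
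$$P_0=E\bigl[1-(1-\varepsilon)^N(1-e\varepsilon h)^I\bigr],$$
and $P_0/\varepsilon\to E[N]+ehE[I]$ as $\varepsilon\to0$.

Frames are independent, so the mean AoI is at most $(h+\sqrt h)(1+1/P_0)$. Thus $\varepsilon A^*\le1/(1+e)+o(1)$ in the same iterated limit. ∎

**Remark.** The policy in Step 4 holds at most two packets. One waiting place with resumption therefore already realizes the largest possible gain over the coin.

### 3.2 A Network on Which All Autonomous Rules Fail

We build a chain of stages that reuse the same links at $K$ different time scales. A coordinated policy knows which stage the update has reached and uses the scale suited to it. An autonomous link must divide its capacity among the scales.

Two difficulties shape the construction. First, shared links can create shortcuts between stages. We control these through the order of the stages and the rates of their entrance links. Second, a designer can dedicate different links to different scales. Expanders make this ineffective.

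**Parameters.** Let $K$ be large, and put
$$L=\lceil\ln K\rceil,\qquad B=2L^2K^2,\qquad d=K^3,\qquad\Gamma=B^{2L+4},\qquad t_k=B^k.$$
For $1\le k\le K$, define
$$q_k=\frac{(2B)^{k-K}}{dL},\qquad\alpha_k=\frac{\Gamma^{k-K}}2,\qquad n=\frac2{\alpha_1q_1^L},\qquad n_k=\frac{nB^k}{2L},$$
and define $\beta_k$ by
$$n_k\,d^{L-1}\,\alpha_k\,q_k^L\,\beta_k=1.\tag{4}$$
The numbers $n\le n_k$ are even integers, and $\alpha_k,q_k,\beta_k\le1/2$. Using Section 2.3, fix a simple $d$-regular graph $\mathcal G_k$ on $n_k$ vertices with $\eta\le1/K$.

**Core links.** Take a complete ordered $B$-ary tree of height $K$, which serves only as an index set. Each leaf holds $L$ layers of $n$ *core links*, and every core link has its own tail and head.

All core links have the same service law. Its hazard rate is zero on $[0,t_1)$, equals $q_k/t_k$ on $[t_k,t_{k+1})$ for $k<K$, and equals $q_K/t_K$ on $[t_K,\infty)$. The rate doubles from each scale to the next.

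**Stages.** Let $\omega$ be a tree node of height $k\ge1$. Divide its children into $2L$ equal groups of consecutive children, numbered $1,\dots,2L$ from *right to left*. The node has $L$ stages $(\omega,g)$, $g=0,\dots,L-1$, all said to have height $k$. Layer $i$ of stage $(\omega,g)$ consists of the $n_k$ core links of layer $i$ that lie beneath group $g+i$.

List the tree nodes in left-to-right postorder, so that each comes after its descendants. List the stages of each node by increasing $g$. If there are $J$ stages, add *hubs* $v_0,\dots,v_J$. The source is $v_0$ and the monitor is $v_J$. For the $j$-th stage, of height $k$, add the following links.

- An *entrance* from $v_{j-1}$ to each tail in its first layer, with exponential service of rate $\alpha_k/t_k$.
- *Connectors* from the heads in its layer $i$ to the tails in its layer $i+1$, for $i<L$, with service time exactly 1. Identify each layer with the vertex set of $\mathcal G_k$, and place a connector for each ordered adjacent pair.
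- An *exit* from each head in its last layer to $v_j$, with exponential service of rate $\beta_k/t_k$.

At each height, every core link belongs to at most one stage, and exactly half of the core links belong to one. There are $LB^{K-k}$ stages of height $k$. Giving each of them the *size* $t_k$, the total size is
$$\tau=LKB^K,$$
and every height contributes equally to it.

A *passage* is a hub-to-hub walk with no intermediate hub. It consists of an entrance, $L$ core links joined by $L-1$ connectors, and an exit. It is *forward* if it ends at a hub of larger index. It is *regular* if all its links belong to one stage. It is a *shortcut into $\omega$* if its exit belongs to a stage of $\omega$ and its entrance belongs to a stage of a proper descendant of $\omega$.

**Lemma 4.** *Every forward passage is regular or a shortcut.*

*Proof.* Every connector leads to a leaf strictly further left. Suppose the entrance belongs to $(\omega,g)$ and the exit to $(\omega',g')$. Then $\omega'$ cannot lie entirely to the right of $\omega$. For a forward passage, either $\omega'$ is a proper ancestor of $\omega$, giving a shortcut, or $\omega'=\omega$ and $g'\ge g$.

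In the second case, all the leaves visited lie beneath $\omega$. Hence every connector used belongs to $\omega$ or to a descendant. A connector of $\omega$ increases the group number by one, and a connector of a proper descendant leaves it unchanged. The passage moves from group $g+1$ to group $g'+L$ using $L-1$ connectors. Therefore $g'=g$, and all these connectors belong to $(\omega,g)$. ∎

**Lemma 5.** *In this network, $A^*\le64L\tau$.*

*Proof.* We forward one update at a time through the stages in order. A stage of height $k$ is attempted in rounds of length $8Lt_k$. In each round the update is flooded through the stage, layer by layer. Every entrance, core link and exit that it reaches makes one new attempt of length $3t_k$. The round is long enough because $3(L+2)t_k+L-1\le8Lt_k$.

Since $1-e^{-2x}\ge x$ on $[0,1/2]$, these attempts succeed with probabilities at least $\alpha_k$, $q_k$ and $\beta_k$, respectively. For a lower bound on the success of a round, declare the links open independently with exactly these probabilities. Let $X$ count the open regular passages of the stage. By (4), $E[X]=1$.

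Condition on one passage being open. Passages sharing no core link with it contribute at most 1 to the conditional mean of $X$. For a nonempty set $S$ of layers, at most $d^{L-|S|}$ passages share its core links in exactly those layers. Each is open with conditional probability at most $q_k^{L-|S|}$. Hence
$$E[X^2]\le1+(1+dq_k)^L\le1+e,$$
and a round succeeds with probability at least $1/E[X^2]\ge1/4$.

The time $T$ to cross all the stages is a sum of independent scaled geometric variables. Thus $E[T]\le32L\tau$ and $E[T^2]\le2E[T]^2$. Start a new update whenever the previous one finishes. By the renewal reward theorem, the mean AoI is at most $E[T]+E[T^2]/(2E[T])\le64L\tau$. ∎

**Lemma 6.** *Put $\kappa=K/(17e^4)$. In this network, $A^{\rm aut}\ge\kappa L\tau/2$.*

*Proof.* Fix any autonomous rules. By Lemma 1, it suffices to bound $E[\operatorname{dist}(Z)]$ from below.

*Step 1: the capacity constraint.* For a core link $a$, let $c_{a,j}$ be the mean fraction of capacity spent on packets whose attained service lies in $[t_j,t_{j+1})$. Then $\sum_jc_{a,j}\le1$. Since requirements are hidden, packets with requirement in this interval are delivered at mean rate $c_{a,j}q_j/t_j$. Put
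$$s_{a,k}=\sum_{j\le k}2^{j-k}c_{a,j},\qquad\text{so that}\qquad s_{a,k}\le1,\quad\sum_ks_{a,k}\le2.$$
The event $Z_a\le x$ requires a delivery in the last $x$ time units of a packet with requirement at most $x$. Therefore
$$\Pr\{Z_a\le x\}\le s_{a,k}\,q_k\,x/t_k,\qquad x<Bt_k.\tag{5}$$
For an entrance or an exit of height $k$, the corresponding bounds are $\alpha_kx/t_k$ and $\beta_kx/t_k$, valid for all $x$.

For a stage $\sigma$ of height $k$, let $\bar\mu_\sigma$ be the average of $s_{a,k}$ over its core links. The stages of each height partition half of the core links into equal parts. The size-weighted average of $\bar\mu_\sigma$ over all stages is therefore at most $4/K$. Call $\sigma$ *starved* if $\bar\mu_\sigma\le16/K$. By Markov's inequality, the starved stages have total size at least $3\tau/4$.

*Step 2: starved stages are rarely fast.* Call a stage of height $k$ *fast* if it has a regular passage of $Z$-weight at most $\kappa Lt_k$.

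Suppose independent nonnegative variables $Y_1,\dots,Y_j$ satisfy $\Pr\{Y_i\le y\}\le\rho_iy$ for $y\le x$. Repeated integration gives $\Pr\{\sum_iY_i\le x\}\le(\prod_i\rho_i)x^j/j!$. Apply this to the entrance, the core links and the exit of each regular passage, and sum over passages. A uniformly chosen regular passage is a stationary walk on $\mathcal G_k$. For a starved stage, (4), (5) and Lemma 3 thus give
$$\Pr\{\sigma\text{ is fast}\}\le\frac{(\kappa L)^{L+2}}{(L+2)!}\Bigl(\frac{17}K\Bigr)^L\le(e\kappa)^2e^{-3L}\le\frac1K.\tag{6}$$

*Step 3: cheap shortcuts are rare.* Call a tree node of height $k$ *leaky* if some shortcut into it has weight less than $Bt_k$. We count these shortcuts backward. There are $Ln_k$ choices of exit, at most $Kd$ choices of each connector, and at most $K$ choices of entrance.

The entrance has height $j<k$, so its rate $\alpha_j/t_j$ is at most $(B/\Gamma)\alpha_k/t_k$. By Step 1, a given shortcut has weight less than $Bt_k$ with probability at most
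$$(B/\Gamma)(B\alpha_k)(Bq_k)^L(B\beta_k).$$
Using (4) again,
$$\Pr\{\omega\text{ is leaky}\}\le\frac{LK^LB^{L+3}}\Gamma\le\frac LB\le\frac1{K^2}.\tag{7}$$

*Step 4: every path is long.* Give a stage $(\omega,g)$ of height $k$ the *value* $\kappa Lt_k$ if it is not fast and neither $\omega$ nor any ancestor of $\omega$ is leaky. Give it value zero otherwise. Say that a passage from $v_i$ to $v_j$, $j>i$, *spans* stages $i+1,\dots,j$.

We claim that the weight of a forward passage is at least the total value of the stages it spans. For a regular passage this follows from the definition. By Lemma 4, the only other case is a shortcut into some node $\omega$, say of height $k$. It spans only stages of $\omega$ and its descendants. If $\omega$ is leaky, all of these have value zero. If not, the shortcut has weight at least $Bt_k$, while their total value is at most $\kappa L\cdot Lkt_k\le Bt_k$. This proves the claim.

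Any path from $v_0$ to $v_J$ splits into passages, and every stage is spanned by at least one of them. Hence $\operatorname{dist}(Z)$ is at least the sum of all the values. By (6) and (7), a starved stage has nonzero value with probability at least $1-2/K$. Consequently,
$$E[\operatorname{dist}(Z)]\ge\tfrac34\bigl(1-\tfrac2K\bigr)\kappa L\tau\ge\tfrac12\kappa L\tau.\qquad∎$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every large $m$, some network with at most $m$ links, one source and one monitor satisfies $0<A^*<\infty$ and*
$$A^{\rm PP}\ge A^{\rm aut}\ge c\,\frac{\ln m}{(\ln\ln m)^2}\,A^*.$$
*Every service law in this network is deterministic or has a nondecreasing hazard rate.*

*Proof.* Lemmas 5 and 6 give $A^*<\infty$ and $A^{\rm aut}\ge(\kappa/128)A^*$. Also $A^*>0$, because connectors take unit time.

There are $nLB^K$ core links, and each is incident to $O(Kd)$ other links. The logarithm of the number of links is thus $O(KL\ln B)=O(K\ln^2K)$. Take $K=\lfloor c'\ln m/(\ln\ln m)^2\rfloor$ with a sufficiently small absolute constant $c'$. ∎

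### 3.3 Arbitrary Networks

To see that the loss cannot be much greater, we spread each link's sampling intervals over several scales. Mixing scales is the idea behind universal restart strategies [11].

**Theorem 3.** *There is an absolute constant $C$ such that, for large $m$, every network with at most $m$ links and arbitrary service laws satisfies*
$$A^{\rm PP}\le C\,\frac{\ln m}{\ln\ln m}\,A^*.$$
*It suffices to use $p=1$ and hyperexponential interarrival times on every link.*

*Proof.* Let $K$ now be the least integer with $K^K\ge2m$, so that $K=O(\ln m/\ln\ln m)$. Put $\kappa=3000K$.

If a link has $r\equiv\infty$, then $W=0$ and $\inf_uu/F(u)=0$. By (2), Poisson sampling at rate $1/u$ gives $E[Z]\le eu/F(u)$. Such links therefore contribute an arbitrarily small amount to the distance, and we set $W'=0$ for them.

For any other link, put $\ell=\min\{x:R(x)\ge1\}\in(0,\infty)$. Then
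$$r(x)\le1/\ell\ \text{ for }x<\ell,\qquad r(\ell)\ge1/\ell,\qquad\Pr\{W\ge\ell\}\ge1/e.$$
Let $x_k=\ell K^{-k}$, and let $W'$ be $W$ conditioned on $W\ge x_K$. Since $\Pr\{W<x_K\}\le R(x_K)\le1/(2m)$, a union bound and Lemma 2 give
$$E[\operatorname{dist}(W')]\le2E[\operatorname{dist}(W)]\le2A^*.\tag{8}$$

For $0\le k\le K$, put $\rho_k=\min(r(x_k),1/\ell)$ and choose $0<u_k\le x_k$ with $H(u_k)\ge u_k\rho_k/2$. Then $F(u_k)\ge u_k\rho_k/4$. Set $f_0=1/2$, and $f_k=1/(2K)$ for $k\ge1$. An interarrival interval has type $k$ with probability proportional to $f_k/u_k$, and it is then exponential with mean $u_k$. Intervals of type $k$ begin at rate $f_k/u_k$.

We claim that the resulting queue satisfies
$$E[\min(Z,y)]\le E[\min(\kappa W',y)],\qquad0\le y\le\infty.\tag{9}$$

*The case $y\ge64\ell$.* The elapsed part of the current interval has mean $\sum_kf_ku_k\le\ell$. Intervals containing a delivery occur at rate at least $(f_0/u_0)e^{-1}F(u_0)\ge1/(8e\ell)$. Wald's identity, applied backward in time, gives
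$$E[Z]\le\ell+8e\ell\le23\ell.\tag{10}$$
The right side of (9) is at least $64\ell/e>23\ell$.

*The case $y<64\ell$.* It suffices to show that $\Pr\{Z\le x\}\ge\Pr\{W'\le w\}$ for $x\le64\ell$, where $w=x/\kappa$. This is trivial if $w<x_K$. Otherwise $x_{k+1}<w\le x_k$ for some $1\le k\le K$, and $u_k<Kw\le x/2$.

Let $N$ count the type-$k$ intervals that are longer than $u_k$ and begin in $[t-x,t-u_k]$. Then $N\le x/u_k$ and $E[N]\ge xf_k/(2eu_k)$. Given the intervals, each of these packets has $\Theta\le u_k$ independently, with probability at least $\varphi=u_kr(w)/128$. Any such packet is delivered by time $t$. Since $N\varphi\le1/2$,
$$\Pr\{Z\le x\}\ge E[1-(1-\varphi)^N]\ge\frac{\varphi E[N]}2\ge\frac{x\,r(w)}{1024eK}\ge R(w)\ge\Pr\{W'\le w\}.$$
This proves (9).

As a function of one weight $z$, the shortest-path distance is a constant plus $\min(z,y)$, for some $y\in[0,\infty]$ determined by the other weights. Using (9), we may therefore replace the $Z_a$ by the $\kappa W_a'$ one at a time without decreasing the mean distance. Lemma 1 and (8) give $A^{\rm PP}\le2\kappa A^*$. ∎

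## 4 Examples

### 4.1 Comparison with Existing Results

The table evaluates the bound $1/M$ for Erlang service times of mean 1. It also lists the mean AoI for $p=1$ reported in [1].

| $\lambda$ | Erlang order | $p$ attaining $M$ | $1/M$ | $A(1)$ from [1] |
|---|---|---|---|---|
| 0.5 | 2 | 1 | 3.1250 | 3.1250 |
| 0.5 | 4 | 1 | 3.2036 | 3.2036 |
| 1.5 | 2 | 1 | 2.0417 | 2.0417 |
| 1.5 | 4 | 8/9 | 2.3704 | 2.3830 |

The values agree whenever the maximizer is $p=1$. In the last row, the bound alone shows that $p=8/9$ improves on always preempting.

### 4.2 Networks with a Bounded Price

Suppose that all service times are exponential. Then $W_a$ has the service law of link $a$, and $Z_a$ approaches this law under increasingly fast Poisson sampling with $p=1$. Lemmas 1 and 2 show that there is no loss, in agreement with [6], [7].

Suppose instead that the service laws are arbitrary but there is only one path from the source to the monitor. Then (10), the bound $E[W]\ge\ell/e$ and Lemma 2 give $A^{\rm PP}\le63A^*$, whatever the number of hops.

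An unbounded loss therefore requires both non-exponential service and merging paths.

## 5 Conclusions

For one queue with Poisson arrivals, no causal policy improves the mean AoI of optimized probabilistic preemption by more than the factor $1+e$, and this factor is sharp. The guarantee does not extend to networks of independently sampled queues. With $m$ links and a single monitor, the worst-case loss is $(\ln m)^{1+o(1)}$, and no autonomous link rule avoids it. The network bounds are asymptotic, with large constants, and they differ by a factor of order $\ln\ln m$. Closing this gap remains open, as does the worst-case loss when every sampler is required to be Poisson.
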